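\documentclass[final,reqno]{siamltex1213}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Cyl}{\mathcal{C}}
\newcommand{\Trig}{\mathcal{T}_N}
\newcommand{\Test}{\mathcal{S}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The double Fourier sphere method without pole conditions for strongly elliptic and diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the coefficient form of the double Fourier sphere method, a second-order equation on the sphere is multiplied by $\sin^2\theta$, lifted to a torus, and truncated in the Fourier basis. Nothing is imposed at the poles, where the trial functions are in general discontinuous. We prove that this procedure converges for every uniquely solvable strongly elliptic system with Lipschitz leading coefficients and bounded lower-order coefficients. For all sufficiently fine truncations, the error is within a constant factor of the best possible in a norm that dominates the maximum norm. In bounded regions the eigenvalues converge and none are spurious. If the principal part is real, symmetric, and does not couple the components, then the discrete diffusion semigroups are bounded independently of the truncation, however anisotropic the operator is. This gives convergence to sufficiently regular solutions of reaction--diffusion systems and of the Navier--Stokes equations. We also show that a banded constant coefficient solver is a mesh-independent preconditioner for all of these elliptic problems. The proofs rest on the observation that Fourier truncation imposes a hidden Dirichlet condition, in frequency space, at each pole.
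\end{abstract}

\begin{keywords}
double Fourier sphere method, pole conditions, spectral methods, finite sections, resolvent estimates
\end{keywords}

\begin{AMS}
65N35, 65N12, 65M70
\end{AMS}

\section{Introduction}
Double Fourier series have been used to solve differential equations on the sphere since the work of Merilees~\cite{Merilees} and Orszag~\cite{Orszag}. A function of longitude $\lambda$ and colatitude $\theta$ is continued across the poles to a bi-periodic function, which brings the fast Fourier transform (FFT) and sparse differentiation matrices into play. The price is that a trigonometric polynomial in $(\lambda,\theta)$ is single-valued at the poles only if its coefficients satisfy linear constraints, known as \emph{pole conditions}.

Whether these constraints must be enforced is an old question. Orszag imposed them, while Boyd~\cite{Boyd78} argued that the singular coefficients of the equation enforce them automatically. The fast Poisson solver of Townsend, Wilber, and Wright~\cite[Sec.~5]{TWW} follows Boyd. It multiplies the equation by $\sin^2\theta$ and then treats it as an ordinary periodic problem. The same recipe can be applied to any second-order equation, and it gives sparse matrices whenever the coefficients are polynomials.

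The usual theory of spectral methods does not justify this recipe, even for the Laplacian. The trial functions generally have infinite Dirichlet energy on the sphere. The periodic Laplace equation has the square integrable solution $\log|\tan(\theta/2)|$, which is not harmonic on the sphere. Moreover, with $m$ modes in latitude, the numerical range of the discrete Laplacian reaches at least a multiple of $m^2$ into the \emph{right} half-plane (see Section~\ref{sec:zoom}). For the Laplacian one can separate variables, but a general operator couples the longitudinal modes at leading order, even at the poles.

In this paper we prove that the recipe is nevertheless correct. We consider second-order systems with Lipschitz leading coefficients and bounded lower-order coefficients (see Definition~\ref{def:L}). We assume that the numbers of modes in the two directions are large enough, with no restriction on their ratio. The results are as follows.
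\begin{enumerate}[leftmargin=*]
\item For a uniquely solvable strongly elliptic system, the method is stable and quasi-optimal in a norm that dominates the maximum norm (Theorem~\ref{thm:elliptic}).
\item For a strongly elliptic system, the eigenvalues in bounded regions converge with the correct multiplicities (Theorem~\ref{thm:eig}).
\item If the principal part is real, symmetric, and uncoupled, then the discrete operators satisfy uniform resolvent bounds outside a disk and an arbitrarily thin sector (Theorem~\ref{thm:resolvent}). Convergence to regular solutions of reaction--diffusion and Navier--Stokes equations follows (Theorems~\ref{thm:RD} and~\ref{thm:NS}).
\item The linear systems in the first item can be solved to relative accuracy $\epsilon$ in $\mathcal{O}(\log(1/\epsilon))$ iterations, each consisting of FFTs and banded solves (Theorem~\ref{thm:solver}).
\end{enumerate}
These results apply, for example, to the Laplace--Beltrami operator of any smooth surface that is diffeomorphic to the sphere.

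There are two main ideas. First, if one magnifies a pole and takes the Fourier transform in latitude, then the original equation reappears with the reciprocal of the frequency as the radius. Truncating the series becomes a Dirichlet condition on a disk, and a conservation law excludes the logarithmic solution outside that disk. Second, for a large spectral parameter the corresponding problem is a constant coefficient equation in a three-dimensional cone. A linear change of variables moves all the anisotropy into the shape of the cone, and there is an energy identity that holds for every shape.

The closest earlier work falls into four groups:
\begin{itemize}[leftmargin=*]
\item {\bf Methods that respect the poles:} Galerkin methods with spherical harmonics are covered by the standard variational theory~\cite{CHQZ}, but they need Legendre transforms or a conversion to Fourier series~\cite{Slevinsky}. Shen~\cite{Shen} and Cheong~\cite{Cheong} build pole conditions into trigonometric bases.
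\item {\bf Methods that ignore the poles:} In addition to~\cite{Boyd78,TWW}, see Fornberg~\cite{Fornberg} for collocation on shifted grids. Montanelli and Nakatsukasa~\cite{MN} examine the eigenvalues of the discrete Laplacian and use it for time-stepping, and Luo and Zhao~\cite{LZ} apply it to phase field models. We are not aware of a convergence theorem without pole conditions for general elliptic operators.
\item {\bf Approximation theory:} Mildenberger and Quellmalz~\cite{MQ} prove convergence rates for the double Fourier series of a given function.
\item {\bf Analytical techniques:} We borrow weighted estimates at a conical point from Kondrat'ev~\cite{Kondratev}, the reduction of stability to limit problems from the theory of finite sections~\cite{RRS}, and proofs by rescaling from Simon~\cite{Simon}. Adding a variable to study a resolvent is a device of Agmon~\cite{Agmon}.
\end{itemize}

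Section~\ref{sec:method} defines the method, and Section~\ref{sec:pole} analyzes it near a pole. We treat elliptic equations in Section~\ref{sec:elliptic} and time-dependent equations in Section~\ref{sec:parabolic}. The fast solver is in Section~\ref{sec:solver}.

\section{The double Fourier sphere method for differential equations}\label{sec:method}
Here, we describe the operators, their discretization, and the norms that we use.

\subsection{Operators on the sphere}
For $u:\Sph\to\mathbb{C}^d$, let
\begin{equation}\label{eq:L}
Lu=\dv(a\nabla u)+Bu,\qquad Bu=b\cdot\nabla u+cu+\gamma\mean(u),
\end{equation}
where $\nabla$ and $\dv$ are the surface gradient and divergence, $\mean(u)$ is the average over the sphere, and $\gamma\in\mathbb{C}$. At each point $x$, the coefficient $a(x)$ is a linear map on the space $T_x\Sph\otimes\mathbb{C}^d$ of possible gradients.

\begin{definition}\label{def:L}
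We call $L$ \emph{strongly elliptic} if $a$ is Lipschitz, the matrix-valued coefficients $b$ and $c$ are bounded and measurable, and there is an $\alpha>0$ such that $\re\,(a(x)p\cdot\bar p)\geq\alpha|p|^2$ for all $x$ and $p$. We call $L$ a \emph{diffusion operator} if, in addition, $a$ acts on each of the $d$ components separately by a real symmetric tensor.
\end{definition}

Throughout, $L$ is strongly elliptic. By standard elliptic theory, $L$ with domain $H^2(\Sph)$ has a compact resolvent in $L^2(\Sph)$, and weak solutions in $H^1(\Sph)$ with data in $L^2(\Sph)$ belong to $H^2(\Sph)$. The last term in~\eqref{eq:L} accommodates an integral constraint. For example, if $\mean(f)=0$, then the unique solution of $\Delta u-\mean(u)=f$ is the mean-zero solution of Poisson's equation.

\subsection{Doubling up and truncating}
Let $\T=(\mathbb{R}/2\pi\mathbb{Z})^2$ and $s=\sin\theta$. The map
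$x(\lambda,\theta)=(s\cos\lambda,s\sin\lambda,\cos\theta)$
identifies functions on $\Sph$, up to null sets, with functions on $\T$ that satisfy
\[
u(\lambda+\pi,-\theta)=u(\lambda,\theta).
\]
As in~\cite{TWW}, we call these block-mirror-centrosymmetric (BMC) functions. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\T)$, and we set
\[
Xu=s\,\partial_\theta u,\qquad X'u=\partial_\theta(su),\qquad D=(X,\partial_\lambda),\qquad D'=(X',\partial_\lambda).
\]
Then $X'=X+\cos\theta$, the adjoint of $X$ is $-X'$, and $\partial_\theta D=D'\partial_\theta$.

The tangent vectors $\partial x/\partial\theta$ and $(-\sin\lambda,\cos\lambda,0)$ form an orthonormal frame that depends smoothly on $(\lambda,\theta)\in\T$. In this frame $\nabla u=Du/s$, and $a$ is a $2\times2$ block matrix that is Lipschitz on $\T$. The operator $P=s^2L$ therefore has no singular coefficients:
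\begin{equation}\label{eq:P}
Pu=D\cdot(aDu)+s^2Bu,\qquad \ip{Pu}{v}=-\ip{aDu}{D'v}+\ip{sBu}{sv}.
\end{equation}
The second formula, with $v$ smooth, defines $Pu$ as a distribution whenever $u,Du\in L^2(\T)$. The operator $P$ preserves BMC symmetry.

For $N=(m,n)$, let $\Trig$ be the space of $\mathbb{C}^d$-valued combinations of $e^{i(j\theta+k\lambda)}$ with $|j|\leq m$ and $|k|\leq n$. Let $\Pi$ be the Fourier truncation onto $\Trig$, and let $V_N$ be the BMC subspace of $\Trig$. The double Fourier sphere (DFS) approximation to $(\mu-L)u=f$ is defined by
\begin{equation}\label{eq:scheme}
u_N\in V_N,\qquad \Pi(\mu s^2-P)u_N=\Pi(s^2f).
\end{equation}
There are no pole conditions in~\eqref{eq:scheme}. For instance, $\cos2\lambda$ is a trial function.

For the Laplacian, this is the discretization in~\cite[Sec.~5]{TWW}, apart from the treatment of the integral constraint and of the highest modes. That paper uses an even number of modes and truncates each factor of $P$ separately. All our statements concern the symmetric truncation~\eqref{eq:scheme}.

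Let $H$ be the Hilbert space of BMC functions with norm $\|f\|_H=\|sf\|$, and let $Q$ be the orthogonal projection of $H$ onto $V_N$. Since $\Pi s^2$ is positive definite on $V_N$, there is a unique operator $L_N:V_N\to V_N$ such that
\[
\Pi(s^2L_Nu)=\Pi Pu,\qquad u\in V_N.
\]
In this notation,~\eqref{eq:scheme} reads $(\mu-L_N)u_N=Qf$.

The phrases ``$N$ is large'' and ``$N\to\infty$'' always refer to $\min(m,n)$. The symbol $\lesssim$ denotes an inequality up to a constant that is independent of $N$ and of the function being estimated. We omit the index when we take sequences.

\subsection{Norms and elementary estimates}
We measure solutions in the norms
\[
\|u\|_D^2=\|u\|^2+\|Du\|^2,\qquad \|u\|_E^2=\|u\|_D^2+\|u_\theta\|_D^2,
\]
and $E$ denotes the space of BMC functions with finite $E$-norm. Note that $\|sBu\|\lesssim\|u\|_D$. The $E$-norm controls $u$, $u_\lambda$, $u_\theta$, and $u_{\lambda\theta}$. Applying the one-dimensional Sobolev inequality first in $\theta$ and then in $\lambda$ gives
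\begin{equation}\label{eq:sup}
\|u\|_\infty\lesssim\|u\|_D^{1/2}\|u\|_E^{1/2}\leq\|u\|_E.
\end{equation}

If $u$ is smooth on the sphere, then $|u_\theta|\leq|\nabla u|$ and $|Du_\theta|\lesssim|s||\nabla^2u|+|\nabla u|$. The measure $d\lambda\,d\theta$ is the surface measure divided by $|s|$. Since $1/|s|\in L^{3/2}(\Sph)$ and $H^1(\Sph)\subset L^6(\Sph)$, we obtain $\|u\|_E\lesssim\|u\|_{H^2(\Sph)}$. By density, $H^2(\Sph)\subset E$, and $Pu=s^2Lu$ holds in the sense of distributions on $\T$ for every $u\in H^2(\Sph)$.

The best approximation error is denoted by
\[
d_N(u)=\inf_{v\in V_N}\|u-v\|_E.
\]
For $u\in C^q(\Sph)$ with an integer $q\geq2$, we have $d_N(u)\lesssim\|u-\Pi u\|_{H^2(\T)}=\mathcal{O}(\min(m,n)^{2-q})$. The decay is geometric if $u$ is analytic, and by density $d_N(u)\to0$ for every $u\in H^2(\Sph)$.

We measure a residual $w$ by
\[
\|w\|_Z=\sup_{v\in\Trig}\frac{|\ip{w}{v}|}{\|v\|_D}+\sup_{v\in\Trig}\frac{|\ip{w}{v_\theta}|}{\|v\|_D}+\sup_{\kappa\in\Trig,\ \kappa_\lambda=0}\frac{|\ip{w}{\kappa}|}{\|s\kappa\|},
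\]
which depends only on $\Pi w$. To interpret the last two terms, let $u\in E$ and $g=u_\theta$. Since $\partial_\theta(aDu)=aD'g+a_\theta Du$, one integration by parts in~\eqref{eq:P} shows that
\begin{align}
\ip{Pu}{v_\theta}&=\ip{aD'g}{Dv}+\mathcal{O}(\|u\|_D\|v\|_D),\label{eq:diffeq}\\
\ip{Pu}{\kappa}&=\ip{(aD'g)_1}{s\kappa}+\mathcal{O}(\|u\|_D\|s\kappa\|)\label{eq:flux}
\end{align}
for smooth $v(\lambda,\theta)$ and $\kappa(\theta)$. Here the subscript $1$ selects the $\theta$-component. Equation~\eqref{eq:diffeq} is the differentiated equation, and~\eqref{eq:flux} is the conservation law mentioned in the introduction. From~\eqref{eq:P},~\eqref{eq:diffeq}, and~\eqref{eq:flux}, and from the definition of the $Z$-norm,
\begin{equation}\label{eq:bounded}
\|Pu\|_Z\lesssim\|u\|_E,\qquad \|s^2f\|_Z\leq3\|f\|_H.
\end{equation}
Finally, $D'-D$ is bounded, so strong ellipticity gives the G\aa rding inequalities
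\begin{equation}\label{eq:garding}
\|u\|_D^2\lesssim|\ip{Pu}{u}|+\|u\|^2,\qquad \|h\|_D^2\lesssim|\ip{aD'h}{Dh}|+\|h\|^2
\end{equation}
for $u\in V_N$ and smooth $h$. The terms $\|u\|^2$ and $\|h\|^2$ cannot be treated as compact perturbations, because near a pole they scale in the same way as the $D$-norm. The next section deals with this.

\section{What truncation does at a pole}\label{sec:pole}
We work at the north pole. The reflection $\theta\mapsto\pi-\theta$ preserves our spaces, norms, and classes of operators, so the same statements hold at the south pole.

\subsection{Magnifying a pole}\label{sec:zoom}
Let $\Cyl=(\mathbb{R}/2\pi\mathbb{Z})\times\mathbb{R}$ have coordinates $(\lambda,r)$ and measure $d\lambda\,dr$. On $\Cyl$ we use the notation $X,X',D,D'$, and $\|\cdot\|_D$ with $r$ in place of both $s$ and $\theta$. A hat denotes the Fourier transform in $r$, with dual variable $\xi$. Thus
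\begin{equation}\label{eq:FT}
\widehat{Xv}=-\partial_\xi(\xi\hat v),\qquad \widehat{X'v}=-\xi\,\partial_\xi\hat v.
\end{equation}
For $0\leq M\leq\infty$, let $\Test_M$ consist of the finite sums of functions $e^{ik\lambda}v(r)$ with $\hat v\in C_c^\infty(-M,M)$.

Let $A$ be the value of $a$ at the north pole, regarded as a constant coefficient on $\mathbb{R}^2$. Then $a_0(\lambda)=a(\lambda,0)$ is the matrix of $A$ in the polar frame of the plane. In particular, $a_0$ is $\pi$-periodic.

For $\rho\geq1$, define an isometry $S_\rho:L^2(\T)\to L^2(\Cyl)$ by
\[
(S_\rho w)(\lambda,r)=\rho^{-1/2}w(\lambda,r/\rho),\qquad |r|<\pi\rho,
\]
and by zero elsewhere. In the other direction, for $v\in\Test_\infty$ let
\[
v_\rho(\lambda,\theta)=\rho^{1/2}\sum_{l\in\mathbb{Z}}v(\lambda,\rho(\theta+2\pi l)).
\]
The function $v$ and its derivatives decay rapidly. Hence, as $\rho\to\infty$, we have in $L^2(\Cyl)$
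\begin{equation}\label{eq:tests}
S_\rho v_\rho\to v,\quad S_\rho Dv_\rho\to Dv,\quad S_\rho D'v_\rho\to D'v,\quad S_\rho(\rho sv_\rho)\to rv.
\end{equation}

\begin{lemma}\label{lem:zoom}
Consider a sequence with $N\to\infty$, $\rho\to\infty$, and $m/\rho\to M\in[0,\infty]$. For each $v\in\Test_M$, we eventually have $v_\rho\in\Trig$. Suppose that $w\in\Trig$ and that $\|w\|_D+\|w_\theta\|/\rho$ is bounded. Then, along a subsequence, $S_\rho w$ converges to a function $W$ weakly in $L^2(\Cyl)$ and strongly in $L^2$ on bounded sets. Moreover, $\|W\|_D<\infty$, $\hat W=0$ for $|\xi|>M$, and
\[
S_\rho(aDw)\rightharpoonup a_0DW,\qquad S_\rho(aD'w)\rightharpoonup a_0D'W\qquad\text{in }L^2(\Cyl).
\]
\end{lemma}
\begin{proof}
By Poisson summation, the $\theta$-frequencies of $v_\rho$ lie in $\rho$ times the support of $\hat v$. This proves the first claim. The functions $S_\rho w$ are bounded in $L^2(\Cyl)$ and locally in $H^1$, so Rellich's theorem provides $W$. We have $\rho\sin(r/\rho)\to r$, $\cos(r/\rho)\to1$, and $a(\lambda,r/\rho)\to a_0(\lambda)$ locally uniformly. This identifies the weak limits of the bounded sequences $S_\rho Dw$, $S_\rho(aDw)$, and $S_\rho(aD'w)$. Finally, if $v\in\Test_\infty$ and $\hat v$ is supported in $|\xi|>M$, then eventually $\ip{w}{v_\rho}=0$. Hence $\ip{W}{v}=0$.
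\end{proof}

These test functions show why a direct energy argument fails. Take $L=\Delta$ and an even function $v=v(r)\in\Test_1$. By~\eqref{eq:P} and~\eqref{eq:tests},
\[
\re\ip{s\Delta_Nv_m}{sv_m}\to-\re\ip{Xv}{X'v}=\tfrac12\|v\|^2-\|Xv\|^2.
\]
Hardy's inequality $\|v\|\leq2\|Xv\|$ is sharp and invariant under dilation, so by density this limit is positive for some such $v$. Since $\|v_m\|_H=\mathcal{O}(1/m)$, the numerical range of $\Delta_N$ in $H$ contains points whose real part is at least a positive multiple of $m^2$.

\subsection{A hidden Dirichlet condition}
We use two classical facts. A constant coefficient elliptic system $\dv(A\nabla\,\cdot\,)$ in the plane has a fundamental matrix $\Gamma$ that is smooth away from the origin and whose gradient is homogeneous of degree $-1$~\cite{John}. Also, a Fourier multiplier on $\mathbb{R}^2$ that is homogeneous of degree zero and smooth away from the origin is bounded on $L^2(|x|^\beta dx)$ for $-2<\beta<2$~\cite{Stein}.

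The next lemma concerns the scale $|\theta|\sim1/m$, where the truncation is felt.

\begin{lemma}\label{lem:dirichlet}
Let $\|G\|_D<\infty$, $G(\lambda+\pi,-r)=-G(\lambda,r)$, and $\hat G=0$ for $|\xi|>1$. Suppose that
\begin{equation}\label{eq:limitI}
\ip{a_0D'G}{Dv}=0,\qquad \ip{(a_0D'G)_1}{r\kappa}=0
\end{equation}
for all $v\in\Test_1$ and all $\kappa\in\Test_1$ that are independent of $\lambda$. Then $G=0$.
\end{lemma}
\begin{proof}
For $x=e^t(\cos\lambda,\sin\lambda)\in\mathbb{R}^2$, set $U(x)=\hat G(\lambda,e^{-t})$. When $\xi=e^{-t}$ we have $-\xi\partial_\xi=\partial_t$. By~\eqref{eq:FT}, the function $U$ is locally in $H^1$, it vanishes in the unit disk, and
\begin{equation}\label{eq:growth}
\int_{\mathbb{R}^2}\frac{|\nabla U|^2}{|x|}\,dx=\iint_{\xi>0}\left(|\xi\hat G_\xi|^2+|\hat G_\lambda|^2\right)d\xi\,d\lambda<\infty.
\end{equation}
Let $\hat v$ be supported in $0<\xi<1$, and put $\phi=\xi\hat v$. By Plancherel's theorem, the first equation in~\eqref{eq:limitI} becomes
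\[
0=\iint a_0\,(U_t,U_\lambda)\cdot\overline{(\phi_t,\phi_\lambda)}\,dt\,d\lambda=\int_{\mathbb{R}^2}A\nabla U\cdot\nabla\bar\phi\,dx.
\]
Thus $\dv(A\nabla U)=0$ for $|x|>1$, and $U$ has zero trace on the unit circle.

Next, let $\Phi(r)=\int(a_0D'G)_1\,d\lambda$. The second equation in~\eqref{eq:limitI} says that $\hat\Phi$ is constant on $(-1,1)$. The symmetry of $G$ and the $\pi$-periodicity of $a_0$ make $\Phi$ odd, so this constant is zero. On the other hand,
\[
\hat\Phi(e^{-t})=\int\big(a_0\,(U_t,U_\lambda)\big)_1\,d\lambda
\]
is the flux of $A\nabla U$ through the circle $|x|=e^t$. Therefore the distribution $\tau=\dv(A\nabla U)$, which is supported on the unit circle, has total mass zero. It follows that $\nabla(\Gamma*\tau)=\mathcal{O}(|x|^{-2})$ at infinity.

Each first derivative of $U-\Gamma*\tau$ is a tempered solution of the homogeneous system in the whole plane, and so it is a polynomial. By~\eqref{eq:growth} that polynomial is zero. Hence $\nabla U=\mathcal{O}(|x|^{-2})$, and $U$ is bounded at infinity. Green's identity now gives
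\[
\int_{1<|x|<R}A\nabla U\cdot\nabla\bar U\,dx=\mathcal{O}(1/R),
\]
and strong ellipticity implies that $U=0$. We have shown that $\hat G=0$ for $\xi>0$. The same holds for $\xi<0$ by symmetry.
\end{proof}

\subsection{Frequencies below the truncation}
At scales much larger than $1/m$ we can use an estimate for the differential operator itself.

\begin{lemma}\label{lem:continuous}
For every smooth function $h$ on $\T$,
\[
\|h\|_D\lesssim\Lambda(h)+\|sh\|,\qquad\text{where}\quad \Lambda(h)=\sup_{v\in C^\infty(\T)}\frac{|\ip{aD'h}{Dv}|}{\|v\|_D}.
\]
\end{lemma}
\begin{proof}
We first prove that, on the half-cylinder $\Cyl_+=\{r>0\}$,
\begin{equation}\label{eq:model}
\|h\|_D\lesssim\sup_{v\in C_c^\infty(\Cyl_+)}\frac{|\ip{a_0D'h}{Dv}|}{\|v\|_D}\qquad\text{whenever }\|h\|_D<\infty.
\end{equation}
The map $h\mapsto e^{t/2}h(\lambda,e^t)$ identifies the functions of finite $D$-norm on $\Cyl_+$ with $H^1$ of a full cylinder, so $C_c^\infty(\Cyl_+)$ is dense among them. We may therefore assume that $h\in C_c^\infty(\Cyl_+)$, and we may use any $v$ of finite $D$-norm.

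Regard $(r,\lambda)$ as polar coordinates on $\mathbb{R}^2$, and put $w=rh$. Then
\[
\|D'h\|^2=\int\frac{|\nabla w|^2}{|x|}dx,\quad \|Dv\|^2=\int|x||\nabla v|^2dx,\quad \ip{a_0D'h}{Dv}=\int A\nabla w\cdot\nabla\bar v\,dx.
\]
Let $v$ be the solution of $\dv(A^*\nabla v)=\dv(\nabla w/|x|)$ given by the fundamental matrix. It is smooth and is $\mathcal{O}(1/|x|)$ at infinity. We have $\ip{a_0D'h}{Dv}=\|D'h\|^2$, and the weighted multiplier theorem with $\beta=1$ gives $\|Dv\|\lesssim\|D'h\|$. Hardy's inequalities $\|v\|\leq2\|Xv\|$ and $\|h\|\leq2\|X'h\|$ complete the proof of~\eqref{eq:model}. The substitution $r\mapsto-r$ gives the same estimate for $r<0$.

Now let $h$ be smooth on $\T$, and let $\epsilon>0$ be small. Choose a smooth cutoff $0\leq\chi(\theta)\leq1$ that equals $1$ near $0$, is supported in $|\theta|<\epsilon$, and satisfies $|\theta\chi'|\leq\epsilon$. A slowly varying function of $\log|\theta|$ has these properties. On its support, $a-a_0$, $s/\theta-1$, and $\cos\theta-1$ are all $\mathcal{O}(\epsilon)$. Identifying $r$ with $\theta$, we find for $v\in C_c^\infty(\Cyl_+)$ that $\|\chi v\|_D\lesssim\|v\|_D$ and
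\[
\ip{a_0D'(\chi h)}{Dv}_{\Cyl_+}=\ip{aD'h}{D(\chi v)}_{\T}+\mathcal{O}(\epsilon\|h\|_D\|v\|_D).
\]
Apply~\eqref{eq:model} on both sides of both poles. Where the cutoffs differ from $1$, the function $|s|$ is bounded below, so
\[
\|h\|\leq C\Lambda(h)+C\epsilon\|h\|_D+C_\epsilon\|sh\|,
\]
with $C$ independent of $\epsilon$. By~\eqref{eq:garding}, $\|h\|_D\lesssim\Lambda(h)+\|h\|$. The lemma follows on fixing a small enough $\epsilon$.
\end{proof}

\subsection{A discrete regularity estimate}
Combining the two scales gives the estimate on which the rest of the paper depends.

\begin{theorem}\label{thm:key}
Let $L$ be strongly elliptic. For all large $N$,
\[
\|u\|_E\lesssim\|Pu\|_Z+\|u\|,\qquad u\in V_N.
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:garding}, $\|u\|_D\lesssim\|Pu\|_Z+\|u\|$. It remains to prove that $g=u_\theta$ satisfies $\|g\|_D\lesssim\|Pu\|_Z+\|u\|_D$. If this fails, then there is a sequence with $N\to\infty$, $\|g\|_D=1$, and $\|Pu\|_Z+\|u\|_D\to0$. Along it $\|sg\|=\|Xu\|\to0$, and~\eqref{eq:diffeq} and~\eqref{eq:flux} give
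\begin{equation}\label{eq:small}
\sup_{v\in\Trig}\frac{|\ip{aD'g}{Dv}|}{\|v\|_D}\to0,\qquad
\sup_{\kappa\in\Trig,\ \kappa_\lambda=0}\frac{|\ip{(aD'g)_1}{s\kappa}|}{\|s\kappa\|}\to0.
\end{equation}

\underline{Step 1: High frequencies.} Apply Lemma~\ref{lem:zoom} to $g$ with $\rho=m$, and call the limit $G$. Since $g$ is the $\theta$-derivative of a BMC function, $G(\lambda+\pi,-r)=-G(\lambda,r)$. Inserting $v_m$ and $\kappa_m$ into~\eqref{eq:small} and using~\eqref{eq:tests}, we obtain~\eqref{eq:limitI}. Hence $G=0$ by Lemma~\ref{lem:dirichlet}.

We have $\|w_\theta\|\leq m\|w\|$ for $w\in\Trig$, so the functions $S_m(g_\theta/m)$ are locally bounded in $H^1$. They converge weakly to $G_r=0$, and thus strongly in $L^2$ on bounded sets. After passing to a further subsequence, the same is true at the south pole. For each fixed $R$, it follows that
\[
\frac{\|g_\theta\|^2}{m^2}\leq\frac1{m^2}\iint_{|s|\leq R/m}|g_\theta|^2\,d\lambda\,d\theta+\frac{\|Xg\|^2}{R^2}\leq o(1)+\frac1{R^2}.
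\]
Therefore $\|g_\theta\|/m\to0$.

\underline{Step 2: Low frequencies.} Fix $0<\epsilon<1$. Choose $\chi\in C_c^\infty(-1,1)$ with $0\leq\chi\leq1$, $\chi=1$ near $0$, and $|\xi\chi'(\xi)|\leq\epsilon$. Let $K$ be the self-adjoint operator that multiplies $e^{i(j\theta+k\lambda)}$ by $\chi(j/m)\chi(k/n)$. Its range lies in $\Trig$, and by Step~1,
\begin{equation}\label{eq:high}
\|g-Kg\|\leq C_\epsilon\left(\|g_\theta\|/m+\|g_\lambda\|/n\right)\to0.
\end{equation}

The operator $K$ commutes with $\partial_\lambda$. Since $Xe^{ij\theta}=\frac j2(e^{i(j+1)\theta}-e^{i(j-1)\theta})$, the commutator $[X,K]$ has norm at most $\epsilon+o(1)$ on $L^2(\T)$. Taking adjoints gives the same bound for $[X',K]$. Also, $K$ is a convolution whose kernel has first absolute moment $\mathcal{O}_\epsilon(1/m+1/n)$, so its commutators with the Lipschitz functions $a$ and $s$ tend to zero in norm. Consequently $\|sKg\|\to0$, and for all smooth $v$ we have $\|Kv\|_D\lesssim\|v\|_D$ and
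\[
|\ip{aD'Kg}{Dv}-\ip{aD'g}{DKv}|\leq(C\epsilon+o(1))\|v\|_D,
\]
where $C$ does not depend on $\epsilon$. Since $Kv\in\Trig$, it follows from~\eqref{eq:small} that $\Lambda(Kg)\leq C\epsilon+o(1)$.

Lemma~\ref{lem:continuous} and~\eqref{eq:high} now show that $\limsup\|g\|$ is at most a fixed multiple of $\epsilon$. As $\epsilon$ was arbitrary, $\|g\|\to0$. Then~\eqref{eq:garding} and~\eqref{eq:small} with $v=g$ give $\|g\|_D\to0$, which is a contradiction.
\end{proof}

\section{Elliptic equations and eigenvalue problems}\label{sec:elliptic}
The $E$-norm controls the maximum norm, so a sequence that is bounded in $E$ cannot develop a logarithmic singularity at a pole.

\begin{lemma}\label{lem:limit}
Let $N\to\infty$ and $\mu_N\to\mu$, and let $u_N\in V_N$ be bounded in $E$. Suppose that $f\in L^2(\Sph)$ and that $\ip{(\mu_Ns^2-P)u_N}{v}\to\ip{s^2f}{v}$ for every trigonometric polynomial $v$. Then a subsequence converges in $L^2(\T)$ to a solution $u\in H^2(\Sph)$ of $(\mu-L)u=f$.
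\end{lemma}
\begin{proof}
A subsequence converges weakly in $H^1(\T)$ and strongly in $L^2(\T)$. Its limit $u$ is a BMC function, and it is bounded by~\eqref{eq:sup}. Passing to the limit in~\eqref{eq:P} shows that $u$ is a weak solution away from the poles.

The two singularities are removable by the usual capacity argument. There are Lipschitz cutoffs $0\leq\eta\leq1$ that vanish near the poles, tend to $1$ almost everywhere, and satisfy $\int_{\Sph}|\nabla\eta|^2\to0$. Testing the equation with $\eta^2u$ bounds $\int_{\Sph}\eta^2|\nabla u|^2$ independently of $\eta$, because $u$ is bounded. Hence $u\in H^1(\Sph)$. Testing with $\eta\phi$ for smooth $\phi$ and passing to the limit shows that $u$ is a weak solution on the whole sphere.
\end{proof}

\begin{theorem}\label{thm:elliptic}
Let $L$ be strongly elliptic, and let $\mathcal{K}\subset\mathbb{C}$ be a compact set that contains no eigenvalue of $L$. There are constants $C$ and $N_0$ such that, if $\min(m,n)\geq N_0$ and $\mu\in\mathcal{K}$, then
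\begin{equation}\label{eq:stable}
\|v\|_E\leq C\|(\mu s^2-P)v\|_Z,\qquad v\in V_N.
\end{equation}
In particular,~\eqref{eq:scheme} has a unique solution for each $f\in H$, and $\|u_N\|_E\leq C\|f\|_H$. If $f\in L^2(\Sph)$ and $(\mu-L)u=f$, then
\begin{equation}\label{eq:cea}
\|u-u_N\|_\infty+\|u-u_N\|_E\leq C\,d_N(u).
\end{equation}
\end{theorem}
\begin{proof}
If~\eqref{eq:stable} fails, then there is a sequence with $N\to\infty$, $\mu_N\to\mu\in\mathcal{K}$, $\|v\|_E=1$, and $\|(\mu_Ns^2-P)v\|_Z\to0$. Theorem~\ref{thm:key} and~\eqref{eq:bounded} give $1\lesssim o(1)+\|v\|$. By Lemma~\ref{lem:limit}, a subsequence converges to a nonzero solution of $(\mu-L)u=0$, contrary to our assumption.

Unique solvability and the bound on $u_N$ follow from~\eqref{eq:stable} and~\eqref{eq:bounded}. For any $v\in V_N$, we have $\Pi(\mu s^2-P)(u_N-v)=\Pi(\mu s^2-P)(u-v)$. The same two estimates give $\|u_N-v\|_E\lesssim\|u-v\|_E$. The triangle inequality and~\eqref{eq:sup} then yield~\eqref{eq:cea}.
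\end{proof}

Thus, although the pole conditions are never imposed, $u_N$ is single-valued at the poles to within a multiple of $d_N(u)$. One may also replace $f$ by any BMC approximant $\tilde f$, such as a low rank approximant from~\cite{TWW}. This changes $u_N$ by $\mathcal{O}(\|f-\tilde f\|_H)$ in the maximum norm, whether or not $\tilde f$ is smooth at the poles.

One might worry that the discontinuous trial functions contribute eigenvalues of their own. In bounded regions they eventually do not.

\begin{theorem}\label{thm:eig}
Under the assumptions of Theorem~\ref{thm:elliptic}, $(\mu-L_N)^{-1}Q$ converges to $(\mu-L)^{-1}$ in the operator norm of $L^2(\Sph)$, uniformly for $\mu\in\mathcal{K}$. If a circle passes through no eigenvalue of $L$, then for all large $N$ it encloses the same number of eigenvalues of $L_N$ as of $L$, counted with algebraic multiplicity.
\end{theorem}
\begin{proof}
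Take any sequence with $N\to\infty$, $\mu_N\in\mathcal{K}$, and $f_N$ in the unit ball of $L^2(\Sph)$. Along a subsequence, $\mu_N\to\mu$ and $f_N\rightharpoonup f$. The functions $(\mu_N-L_N)^{-1}Qf_N$ are bounded in $E$. By Lemma~\ref{lem:limit}, a further subsequence converges to $(\mu-L)^{-1}f$ in $L^2(\T)$, and hence in $L^2(\Sph)$. Since the resolvent of $L$ is compact, $(\mu_N-L)^{-1}f_N$ has the same limit. This proves the first claim.

Now take $\mathcal{K}$ to be the circle and integrate around it. The two integrals, divided by $2\pi i$, are projections whose ranks are the two eigenvalue counts. Projections at a distance less than $1$ have equal rank.
\end{proof}

\section{Time-dependent equations}\label{sec:parabolic}
Theorem~\ref{thm:eig} does not exclude eigenvalues that escape to infinity through the right half-plane, and one such eigenvalue would make the semidiscrete heat equation unstable. The critical range is $|\mu|\sim m^2$, where the diffusion length is comparable to the scale of the truncation.

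\subsection{An energy identity in a cone}
The following lemma describes this range.

\begin{lemma}\label{lem:cone}
Let $A$ be a real symmetric positive definite $2\times2$ matrix, let $\mu\in\mathbb{C}\setminus(-\infty,0]$, and let $0\leq M\leq\infty$. Suppose that $U:\Cyl\to\mathbb{C}$ is bounded, $\|U\|_D+\|rU\|<\infty$, $\hat U=0$ for $|\xi|>M$, and
\begin{equation}\label{eq:limitII}
\mu\ip{rU}{rv}+\ip{a_0DU}{D'v}=0,\qquad v\in\Test_M.
\end{equation}
Then $U=0$.
\end{lemma}
\begin{proof}
If $M=0$, then $\hat U=0$ almost everywhere. Two cases remain.

\underline{Case 1: $M=\infty$.} By density,~\eqref{eq:limitII} holds for $v\in C_c^\infty(\Cyl_+)$. Regard $(r,\lambda)$ as polar coordinates. With $rv$ as the test function,~\eqref{eq:limitII} is the weak form of $\mu U-\dv(A\nabla U)=0$ on $\mathbb{R}^2\setminus\{0\}$. The singularity is removable, as in Lemma~\ref{lem:limit}. The symbol of this equation has no real zeros, so its only bounded solution on $\mathbb{R}^2$ is zero. The substitution $r\mapsto-r$ deals with $r<0$.

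\underline{Case 2: $0<M<\infty$.} Since $U$, $U_\lambda$, and $rU$ are square integrable, $W=\hat U$ belongs to $H^1$. It vanishes outside the periodic strip $\Omega=\{|\xi|<M\}$, so $W\in H_0^1(\Omega)$. By~\eqref{eq:FT},
\begin{equation}\label{eq:W}
\hat D\cdot(a_0\hat DW)+\mu W_{\xi\xi}=0\quad\text{in }\Omega,\qquad\text{where}\quad \hat DW=(-\partial_\xi(\xi W),W_\lambda).
\end{equation}
This equation is elliptic because $\mu\notin(-\infty,0]$, so $W$ is smooth in $\Omega$.

Write $x=R(\cos\lambda,\sin\lambda)$, and on the cone $\{|y|<M|x|\}\subset\mathbb{R}^3$ define
\[
\mathcal{W}(x,y)=R^{-1}W(\lambda,y/R).
\]
Applying $(R\partial_R,\partial_\lambda)$ to $\mathcal{W}$ amounts to applying $\hat D$ to $W$, and applying $R^2\partial_y^2$ amounts to applying $\partial_\xi^2$. Hence~\eqref{eq:W} is equivalent to
\[
\dv_x(A\nabla_x\mathcal{W})+\mu\mathcal{W}_{yy}=0.
\]
The function $\mathcal{W}(A^{1/2}x,y)$ satisfies the same equation with $A=I$. It is also homogeneous of degree $-1$, so it equals $R^{-1}W_1(\lambda,y/R)$ for a function $W_1$ on
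\[
\Omega_1=\big\{(\lambda,\xi):|\xi|<M|A^{1/2}(\cos\lambda,\sin\lambda)|\big\}.
\]
One obtains $W_1$ from $W$ by a smooth diffeomorphism between the closed strips and multiplication by a smooth positive function. Therefore $W_1\in H_0^1(\Omega_1)$, and~\eqref{eq:W} with $a_0=I$ gives
\[
\partial_\xi\big((\xi^2+\mu)\,\partial_\xi W_1+\xi W_1\big)+\partial_\lambda^2W_1=0.
\]

Let $p(\xi)=(\xi^2+\mu)^{1/2}$ be the principal square root. It is smooth, and both $\re p$ and $\re p^{-1}$ are positive. Since $pp'=\xi$, the function $V=pW_1\in H_0^1(\Omega_1)$ satisfies $\partial_\xi(pV_\xi)+p^{-1}V_{\lambda\lambda}=0$. Testing with $V$ yields
\[
\iint_{\Omega_1}\left(p|V_\xi|^2+p^{-1}|V_\lambda|^2\right)d\xi\,d\lambda=0.
\]
Taking real parts shows that $V=0$, and hence $U=0$.
\end{proof}

\subsection{Uniform resolvent and semigroup bounds}
We can now control the resolvent for large $|\mu|$, with no relation between $\mu$ and $N$.

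\begin{theorem}\label{thm:resolvent}
Let $L$ be a diffusion operator and $0<\delta<\pi$. There are constants $C$, $R$, and $N_0$ such that, if $\min(m,n)\geq N_0$, $|\mu|\geq R$, and $|\arg\mu|\leq\pi-\delta$, then
\begin{equation}\label{eq:resolvent}
|\mu|\,\|u\|_H+|\mu|^{1/2}\|u\|_D+\|u\|_E\leq C\|(\mu-L_N)u\|_H,\qquad u\in V_N.
\end{equation}
In particular, $L_N$ has no eigenvalue in this region.
\end{theorem}
\begin{proof}
Put $f=(\mu-L_N)u$ and $\rho=|\mu|^{1/2}\geq1$. By~\eqref{eq:P},
\begin{equation}\label{eq:weak}
\mu\ip{su}{sv}+\ip{aDu}{D'v}=\ip{sf+sBu}{sv},\qquad v\in\Trig.
\end{equation}
Take $v=u$. The number $\ip{aDu}{Du}$ is real and at least $\alpha\|Du\|^2$, and $|\mu t_1+t_2|\geq\sin(\delta/2)(|\mu|t_1+t_2)$ for $t_1,t_2\geq0$. Therefore
\[
\rho^2\|u\|_H^2+\|u\|_D^2\lesssim\|f\|_H\|u\|_H+\|u\|^2.
\]
Also, $\|Pu\|_Z\leq3\|\mu u-f\|_H$ by~\eqref{eq:bounded}. Together with Theorem~\ref{thm:key}, these estimates give
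\begin{equation}\label{eq:almost}
\rho^2\|u\|_H+\rho\|u\|_D+\|u\|_E\lesssim\|f\|_H+\rho\|u\|.
\end{equation}
It is thus enough to prove that $\rho\|u\|\lesssim\|f\|_H$ when $\rho$ and $N$ are large.

Suppose not. Then there is a sequence with $\rho\to\infty$, $N\to\infty$, $\|u\|=1$, and $\|f\|_H/\rho\to0$. We may assume that $m/\rho\to M\in[0,\infty]$ and that $\mu/\rho^2\to\mu_*\notin(-\infty,0]$. By~\eqref{eq:almost}, the quantities $\rho\|su\|$, $\|u\|_D$, and $\|u\|_E/\rho$ are bounded.

The bound on $\rho\|su\|$ places at least half of $\|u\|^2$ in a region $|s|\leq C_1/\rho$, where $C_1$ is fixed. By symmetry between the poles, we may assume that at least a quarter lies in the part of this region around $\theta=0$. Lemma~\ref{lem:zoom} then gives a limit $U\neq0$ of $S_\rho u$. This limit is bounded, because~\eqref{eq:sup} implies that $\|S_\rho u\|_\infty\lesssim(\|u\|_D\|u\|_E/\rho)^{1/2}$. Moreover, $S_\rho(\rho su)\rightharpoonup rU$ in $L^2(\Cyl)$.

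For $v\in\Test_M$, insert $v_\rho$ into~\eqref{eq:weak}. The right-hand side is $\mathcal{O}((\|f\|_H+\|u\|_D)/\rho)$, which tends to zero. By~\eqref{eq:tests}, each component of $U$ therefore satisfies~\eqref{eq:limitII}, with the parameter $\mu_*$ and its own matrix $A$. Lemma~\ref{lem:cone} gives $U=0$, which is a contradiction.
\end{proof}

\begin{corollary}\label{cor:semigroup}
Let $L$ be a diffusion operator whose eigenvalues all have real part less than $\beta$. For all large $N$, all $t>0$, and all $v\in V_N$,
\begin{equation}\label{eq:semigroup}
\|e^{tL_N}v\|_H\leq Ce^{\beta t}\|v\|_H,\qquad \|e^{tL_N}v\|_\infty\leq Ct^{-3/4}e^{\beta t}\|v\|_H,
\end{equation}
where $C$ depends only on $L$ and $\beta$.
\end{corollary}
\begin{proof}
The energy estimate on the sphere shows that $L$ has only finitely many eigenvalues with $|\arg\mu|\leq7\pi/8$. Hence some closed sector $|\arg(\mu-\beta)|\leq\pi/2+\epsilon$, with $0<\epsilon<\pi/4$, contains none. Use Theorem~\ref{thm:elliptic} on a bounded part of this sector and Theorem~\ref{thm:resolvent} on the rest. With~\eqref{eq:sup}, we obtain throughout the sector
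\[
\|(\mu-L_N)^{-1}v\|_H\lesssim|\mu-\beta|^{-1}\|v\|_H,\qquad \|(\mu-L_N)^{-1}v\|_\infty\lesssim|\mu-\beta|^{-1/4}\|v\|_H.
\]
Insert these bounds into $e^{tL_N}=(2\pi i)^{-1}\int e^{t\mu}(\mu-L_N)^{-1}d\mu$, where the contour consists of the two boundary rays joined by an arc of radius $1/t$ about $\beta$.
\end{proof}

\subsection{Nonlinear equations}
We deduce convergence by comparing with an elliptic projection, as is standard for parabolic problems~\cite{Thomee}. Fix a number $\mu_0$ that is not an eigenvalue of $L$. For large $N$, define
\[
R_Nu=(\mu_0-L_N)^{-1}Q(\mu_0-L)u,\qquad u\in H^2(\Sph).
\]
Then $\|u-R_Nu\|_E\lesssim d_N(u)$ by~\eqref{eq:cea}, and $L_NR_Nu=QLu+\mu_0Q(R_Nu-u)$. Suppose that $u_t=Lu+f$ and $\partial_tu_N=L_Nu_N+Qf_N$. Writing $e=u_N-R_Nu$ and $w=R_Nu-u$, we find that
\begin{equation}\label{eq:error}
e_t=L_Ne+h,\qquad h=Q(f_N-f+\mu_0w-w_t).
\end{equation}

\subsubsection*{Reaction--diffusion systems}
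Our first application allows any diffusion operator.

\begin{theorem}\label{thm:RD}
Let $L$ be a diffusion operator. Let $F(x,t,u)$ be continuous, and Lipschitz in $u$ uniformly in $(x,t)$. Suppose that $u\in C^1([0,T];H^2(\Sph))$ solves $u_t=Lu+F(\cdot,t,u)$, and put $\epsilon_N=\max_{t}(d_N(u)+d_N(u_t))$. For large $N$, any solution in $V_N$ of $\partial_tu_N=L_Nu_N+QF(\cdot,t,u_N)$ satisfies
\[
\|u(t)-u_N(t)\|_\infty\leq C\left(\epsilon_N+t^{-3/4}\|u_N(0)-R_Nu(0)\|_H\right),\qquad 0<t\leq T,
\]
with $C$ independent of $N$. If $u_N(0)=R_Nu(0)$, then it is enough that $F$ be locally Lipschitz in $u$, uniformly in $(x,t)$.
\end{theorem}
\begin{proof}
In~\eqref{eq:error} we have $\|h\|_H\lesssim\|e\|_H+\epsilon_N$. Duhamel's formula, the first bound in~\eqref{eq:semigroup}, and Gronwall's inequality give $\|h(t)\|_H\lesssim\|e(0)\|_H+\epsilon_N$. Now apply Duhamel's formula with the second bound in~\eqref{eq:semigroup}. Since $t^{-3/4}$ is integrable and $\|w\|_\infty\lesssim\epsilon_N$, the estimate follows.

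If $F$ is only locally Lipschitz, cut it off outside a ball that contains the range of $u$ in its interior. The trajectories of $u$ and $u_t$ are compact in $H^2(\Sph)$, so $\epsilon_N\to0$. When $e(0)=0$ and $N$ is large, the estimate shows that $u_N$ never reaches the region where $F$ was changed.
\end{proof}

For the simpler choice $u_N(0)=\Pi u(0)$, we have $\|u_N(0)-R_Nu(0)\|_H\lesssim\epsilon_N$.

\subsubsection*{The Navier--Stokes equations}
In terms of the vorticity $\omega$ and the mean-zero stream function $\psi$, viscous flow on a sphere with rotation rate $\Omega_0$ is governed by
\begin{equation}\label{eq:NS}
\omega_t=\nu(\Delta+2)\omega-J(\psi,\omega+2\Omega_0\cos\theta)+F(x,t),\qquad \Delta\psi=\omega,
\end{equation}
where $J(\psi,q)=(\psi_\theta q_\lambda-\psi_\lambda q_\theta)/s$. Take $L=\nu(\Delta+2)$, and discretize~\eqref{eq:NS} by
\[
\partial_t\omega_N=L_N\omega_N+Q\big(F-J(\psi_N,\omega_N+2\Omega_0\cos\theta)\big),\qquad \omega_N(0)=R_N\omega(0).
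\]
Here $\psi_N$ is the DFS solution of $\Delta\psi-\mean(\psi)=\omega_N$. Only $\Pi(s^2J)$ is needed to form $QJ$, so the scheme involves no pointwise division by $\sin\theta$.

\begin{theorem}\label{thm:NS}
Fix $\nu>0$, and let $(\omega,\psi)$ be a smooth solution of~\eqref{eq:NS} on $\Sph\times[0,T]$. Put $\epsilon_N=\max_t(d_N(\omega)+d_N(\omega_t)+d_N(\psi))$. For large $N$, the discrete solution exists on $[0,T]$ and
\[
\max_t\big(\|\omega-\omega_N\|_H+\|\psi-\psi_N\|_E\big)+\Big(\int_0^T\|\omega-\omega_N\|_E^2\,dt\Big)^{1/2}\leq C\epsilon_N,
\]
with $C$ independent of $N$.
\end{theorem}
\begin{proof}
For $\phi,q\in E$, the one-dimensional Sobolev inequality gives
\[
\|\phi_\theta q_\lambda\|^2\leq\Big(\int\sup_\lambda|\phi_\theta|^2d\theta\Big)\Big(\sup_\theta\int|q_\lambda|^2d\lambda\Big)\lesssim\|\phi\|_E^2\|q\|_E^2.
\]
Hence $\|J(\phi,q)\|_H\lesssim\|\phi\|_E\|q\|_E$. If $\phi$ is a fixed smooth function on the sphere, then $|\phi_\lambda|\lesssim|s|$, and we have the better bound $\|J(\phi,q)\|_H\lesssim\|q\|_D$.

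Use~\eqref{eq:error} with $u=\omega$. Theorem~\ref{thm:elliptic} gives $\|\psi_N-\psi\|_E\lesssim\|e\|_H+\epsilon_N$. With $q=\omega+2\Omega_0\cos\theta$, the difference between the two Jacobians is $J(\psi,e+w)+J(\psi_N-\psi,q)+J(\psi_N-\psi,e+w)$. Therefore
\begin{equation}\label{eq:h}
\|h\|_H\lesssim\|e\|_D+\epsilon_N+(\|e\|_H+\epsilon_N)(\|e\|_E+\epsilon_N).
\end{equation}

Suppose that the discrete solution exists on $[0,T']$ with $T'\leq T$, and extend $h$ by zero beyond $T'$. Following de Simon~\cite{deSimon}, take the Laplace transform of $e_t=L_Ne+h$, $e(0)=0$, and use Plancherel's theorem on the line $\re\mu=\sigma$. By~\eqref{eq:resolvent},
\[
\int_0^{T'}\exp(-2\sigma t)\left(\sigma\|e\|_D^2+\|e\|_E^2\right)dt\leq C\int_0^{T'}\exp(-2\sigma t)\|h\|_H^2\,dt
\]
for all large $\sigma$, with $C$ independent of $\sigma$, $T'$, and $N$. Fix a large $\sigma$ and a small $c_0>0$. As long as $\|e\|_H+\epsilon_N\leq c_0$ on $[0,T']$, the terms in~\eqref{eq:h} that contain $\|e\|_D$ or $\|e\|_E$ can be absorbed into the left-hand side. This gives
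\[
\int_0^{T'}\left(\|e\|_E^2+\|h\|_H^2\right)dt\lesssim\epsilon_N^2.
\]
Duhamel's formula and~\eqref{eq:semigroup} then give $\|e\|_H\lesssim\epsilon_N$ on $[0,T']$. For large $N$ this implies that $\|e\|_H+\epsilon_N\leq c_0/2$. By continuity, the solution and these estimates extend to $T'=T$.
\end{proof}

\section{A fast solver for variable coefficients}\label{sec:solver}
The Poisson solver in~\cite{TWW} costs $\mathcal{O}(mn)$ operations because its matrix splits into one banded block for each longitudinal mode. A general operator does not split, but the constant coefficient problem can be used as a preconditioner.

\begin{theorem}\label{thm:solver}
Let $L$ be strongly elliptic, and suppose that $\mu$ is not an eigenvalue of $L$. For large $N$, the condition number of
\[
C_N=(1-\Delta_N)^{-1}(\mu-L_N)
\]
in the $E$-norm is bounded independently of $N$. Suppose that we are given $\Pi(s^2f)$ and the Fourier coefficients on $\T$ of $a$, $sb$, and $s^2c$ with $|j|\leq2m+2$ and $|k|\leq2n$. For $0<\epsilon<1/2$, one can then compute $\tilde u$ with $\|\tilde u-u_N\|_E\leq\epsilon\|u_N\|_E$ in
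\[
\mathcal{O}\big(mn\log(mn)\log(1/\epsilon)\big)
\]
exact arithmetic operations. If $a$, $b$, and $c$ are trigonometric polynomials of fixed degree on $\T$, then $\mathcal{O}(mn\log(1/\epsilon))$ operations suffice.
\end{theorem}
\begin{proof}
Let $P_\Delta=X^2+\partial_\lambda^2$. By definition, $\Pi(s^2-P_\Delta)C_Nv=\Pi(\mu s^2-P)v$. Applying~\eqref{eq:stable} and~\eqref{eq:bounded} to both operators gives
\[
\|v\|_E\lesssim\|C_Nv\|_E\lesssim\|v\|_E,\qquad v\in V_N.
\]
Hence the conjugate gradient method, applied in the $E$-inner product to the normal equations of $C_Nu_N=(1-\Delta_N)^{-1}Qf$, reaches the stated accuracy in $\mathcal{O}(\log(1/\epsilon))$ steps.

The space $V_N$ has the basis $e^{ik\lambda}\cos j\theta$ for even $k$ and $e^{ik\lambda}\sin j\theta$ for odd $k$. In this basis, both $\Pi(s^2-P_\Delta)$ and the Gram matrix of the $E$-inner product split over $k$ into blocks of bounded bandwidth. Products and solves with these matrices and their adjoints cost $\mathcal{O}(mn)$ operations. The remaining work in each step is a product with $\Pi(\mu s^2-P)$ and one with its adjoint. These consist of sparse operations, the finite rank term from the mean, and a bounded number of convolutions. Each convolution costs $\mathcal{O}(mn\log(mn))$ operations by the FFT, or $\mathcal{O}(mn)$ if the coefficient has fixed degree.
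\end{proof}

\section*{Conclusions}
For sufficiently fine truncations, the DFS method~\eqref{eq:scheme} needs no pole conditions to solve uniquely solvable strongly elliptic systems of second order. It is quasi-optimal, it has the correct eigenvalues in bounded regions, and its linear systems can be solved in nearly linear time. For diffusion operators it also generates semigroups that are bounded independently of the truncation. The truncation itself supplies the missing condition at the poles, in the form of a Dirichlet condition in frequency space.

Our constants and the threshold $N_0$ come from compactness arguments and are not explicit. We have not treated collocation, rounding errors, or leading coefficients that depend on time. We do not know whether Theorem~\ref{thm:resolvent} extends to symmetric systems whose components are coupled at leading order.

\begin{thebibliography}{99}
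\bibitem{Agmon} {\sc S. Agmon}, {\em On the eigenfunctions and on the eigenvalues of general elliptic boundary value problems}, Comm. Pure Appl. Math., 15 (1962), pp.~119--147.
\bibitem{Boyd78} {\sc J. P. Boyd}, {\em The choice of spectral functions on a sphere for boundary and eigenvalue problems: A comparison of Chebyshev, Fourier and associated Legendre expansions}, Mon. Wea. Rev., 106 (1978), pp.~1184--1191.
\bibitem{CHQZ} {\sc C. Canuto, M. Y. Hussaini, A. Quarteroni, and T. A. Zang}, {\em Spectral Methods: Fundamentals in Single Domains}, Springer, 2006.
\bibitem{Cheong} {\sc H.-B. Cheong}, {\em Double Fourier series on a sphere: Applications to elliptic and vorticity equations}, J. Comput. Phys., 157 (2000), pp.~327--349.
\bibitem{deSimon} {\sc L. de Simon}, {\em Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine}, Rend. Sem. Mat. Univ. Padova, 34 (1964), pp.~205--223.
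\bibitem{Fornberg} {\sc B. Fornberg}, {\em A pseudospectral approach for polar and spherical geometries}, SIAM J. Sci. Comput., 16 (1995), pp.~1071--1081.
\bibitem{John} {\sc F. John}, {\em Plane Waves and Spherical Means Applied to Partial Differential Equations}, Interscience, 1955.
\bibitem{Kondratev} {\sc V. A. Kondrat'ev}, {\em Boundary problems for elliptic equations in domains with conical or angular points}, Trans. Moscow Math. Soc., 16 (1967), pp.~227--313.
\bibitem{LZ} {\sc W. Luo and Y. Zhao}, {\em Double Fourier sphere methods with low rank approximation for block copolymer systems on sphere}, arXiv:2507.18968, 2025.
\bibitem{Merilees} {\sc P. E. Merilees}, {\em The pseudospectral approximation applied to the shallow water equations on a sphere}, Atmosphere, 11 (1973), pp.~13--20.
\bibitem{MQ} {\sc S. Mildenberger and M. Quellmalz}, {\em Approximation properties of the double Fourier sphere method}, J. Fourier Anal. Appl., 28 (2022), article~31.
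\bibitem{MN} {\sc H. Montanelli and Y. Nakatsukasa}, {\em Fourth-order time-stepping for stiff PDEs on the sphere}, SIAM J. Sci. Comput., 40 (2018), pp.~A421--A451.
\bibitem{Orszag} {\sc S. A. Orszag}, {\em Fourier series on spheres}, Mon. Wea. Rev., 102 (1974), pp.~56--75.
\bibitem{RRS} {\sc V. Rabinovich, S. Roch, and B. Silbermann}, {\em Limit Operators and Their Applications in Operator Theory}, Birkh\"auser, 2004.
\bibitem{Shen} {\sc J. Shen}, {\em Efficient spectral-Galerkin methods IV. Spherical geometries}, SIAM J. Sci. Comput., 20 (1999), pp.~1438--1455.
\bibitem{Simon} {\sc L. Simon}, {\em Schauder estimates by scaling}, Calc. Var. Partial Differential Equations, 5 (1997), pp.~391--407.
\bibitem{Slevinsky} {\sc R. M. Slevinsky}, {\em Fast and backward stable transforms between spherical harmonic expansions and bivariate Fourier series}, Appl. Comput. Harmon. Anal., 47 (2019), pp.~585--606.
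\bibitem{Stein} {\sc E. M. Stein}, {\em Note on singular integrals}, Proc. Amer. Math. Soc., 8 (1957), pp.~250--254.
\bibitem{Thomee} {\sc V. Thom\'ee}, {\em Galerkin Finite Element Methods for Parabolic Problems}, 2nd ed., Springer, 2006.
\bibitem{TWW} {\sc A. Townsend, H. Wilber, and G. B. Wright}, {\em Computing with functions in spherical and polar geometries I. The sphere}, SIAM J. Sci. Comput., 38 (2016), pp.~C403--C425.
\end{thebibliography}

\end{document}
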